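# Exact Limits on Inferring Mean First-Passage Times from Short Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the mean first-passage time of a Markov process can be inferred by $n$ processors that each run for a time $T$. Time is measured in units of the relaxation time, and $T$ may be much smaller than one. Under detailed balance, the smallest worst-case relative error is $\exp(-2\sqrt{T\ln n/\pi})$ for independent trajectories and $\exp(-4\sqrt{T\ln n/\pi})$ for arbitrary adaptive schemes, to leading order in the exponent. A single round of branching thus squares the error, and no further cloning, pruning or reseeding improves on it. Without detailed balance the error stays above a constant times $e^{-T}$, however large $n$ is. The optimal estimators are explicit, and the one for independent trajectories comes with a confidence statement valid for every $n$.

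---

Rates of folding, binding and nucleation are inverse mean first-passage times, $k=1/\langle\tau\rangle$, and in practice they are inferred from limited data. Bebon and Godec [1] obtained non-asymptotic error bounds for the average of $n$ first-passage times of a reversible process. Their bounds are expressed in units of the slowest first-passage time scale, and every trajectory must be followed until it reaches the target. For a rare event, even one such wait may be unaffordable.

The usual remedy is to run many short trajectories. This idea underlies parallel replica dynamics and distributed computing [2,3], weighted ensembles [4], and Markov state models and their successors [5,6]. Early arrivals, however, need not reflect the long-time rate [7]. One therefore waits for several relaxation times [8] or corrects for the transient [9]. This leaves a basic question. *To what extent can the number of trajectories replace their length, and how much does adaptive sampling help?*

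The closest mathematical result is due to Brown and Grabovsky [10], who found the sharp power law for extrapolating a completely monotone function to a finite point (see also [11]). Their arcsine exponent reappears as one term in our analysis. Extrapolation horizons that grow like $\ln n$ are known from the problem of unseen species [12], and we borrow from Polyanskiy and Wu [13] the strategy of matching linear estimators and two-point lower bounds through complex analysis. These works concern data that are given in advance. Limits on parallel speed-up are known for multiproposal Monte Carlo [14]. We know of no previous sharp limit for kinetic inference that covers adaptive simulation.

Here we find the optimal error exponent, including its constant, for independent trajectories and for all adaptive schemes. We also show that the gain in both cases depends on detailed balance. Complete proofs are in the Supplemental Material.

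*Setup.—* Consider a Markov process with a target set, for instance a jump process or a diffusion in any dimension. Let $p_{\rm eq}$ be its stationary law conditioned to lie outside the target. As in [1], $\tau$ is the first-passage time from $p_{\rm eq}$. Write $(\cdot,\cdot)$ for the inner product of $L^2(p_{\rm eq})$ and $-A$ for the generator of the process killed at the target. The survival probability is $S(t)=(1,e^{-tA}1)$, and detailed balance makes $A$ self-adjoint.

We assume that a time $t_{\rm rel}$ is known such that
$$(f,Af)\ge \mathrm{Var}_{p_{\rm eq}}(f)/t_{\rm rel}\tag{1}$$
for all $f$ in the form domain. This holds if the process, either unmodified or reflected at the target, has relaxation time at most $t_{\rm rel}$. We set $t_{\rm rel}=1$ and assume $1\le\langle\tau\rangle\le\tau_*$, where $\tau_*\ge4(T+1)$ is given.

A *scheme* divides the time $T$ into finitely many rounds of prescribed lengths. In each round, each of $n$ processors propagates either a fresh draw from $p_{\rm eq}$ or a copy of any state displayed earlier. A trajectory that reaches the target is recycled to a fresh draw. The round displays all initial states, final states and arrival times. The scheme may base its choices on everything displayed so far and on random numbers, and it ends by reporting an estimate $\hat k$. It knows the state space but not the generator.

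We study the minimax error
$$\mathcal R=\inf_{\text{schemes}}\ \sup_{\text{processes}}\ \mathbb E\,|\hat k/k-1|\tag{2}$$
in three settings:

- $\mathcal R_{\rm ind}$: reversible processes, and each processor follows its own trajectory from a fresh draw.
- $\mathcal R_{\rm ad}$: reversible processes, and all schemes.
- $\mathcal R_{\rm irr}$: all processes obeying (1), reversible or not, and all schemes.

The letters $C,c$ denote positive universal constants whose values may change.

*Independent trajectories.—* Let $u(t)$ be the mean arrival flux of one recycled trajectory. Under detailed balance, (1) implies
$$u(t)=k+\int_{(1,\infty)}e^{-\lambda t}\sigma(d\lambda),\qquad \sigma\ge0,\qquad \int\frac{\sigma(d\lambda)}{\lambda-1}\le k.\tag{3}$$
Reading off $u(T)$ leaves a relative bias of up to $e^{-T-1}/T$, whatever the value of $n$. We instead cancel the transient with an oscillating weight. For $0<T\le\nu$, define
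$$\Psi(T,\nu)=\int_0^T\!\sqrt{\frac\nu t-1}\,dt=\nu\arcsin\sqrt{\frac T\nu}+\sqrt{T(\nu-T)},\tag{4}$$
$$g_{T,\nu}(t)=\frac{t\sin\chi(t)}{Z},\qquad\chi(t)=\nu\,\mathrm{arcosh}\frac Tt-\sqrt{T^2-t^2}\qquad(0<t\le T),\tag{5}$$
where $Z$ normalizes the integral of $g_{T,\nu}$ to one. Our estimator is
$$\hat k=\frac1n\sum_{\text{arrivals }j}w(t_j),\qquad w=g_{T/2,\nu/2}*g_{T/2,\nu/2}.\tag{6}$$
The relevant sample size is $N=nT/\tau_*$, the steady-state number of arrivals for the slowest admissible process. Our first main result is the following.

**Theorem 1.** *Let $N\ge24$, $\nu=\pi^{-1}\ln N$, $0<T\le\nu$ and $\Psi=\Psi(T,\nu)$. Then*
$$|\ln\mathcal R_{\rm ind}+\Psi|\le C\ln(2+\Psi).\tag{7}$$
*For $\nu T\ge8$, the estimator (6) achieves the upper bound.*

For $T\ll\nu$ we have $\Psi\simeq2\sqrt{T\ln N/\pi}$. At $T=\nu$ the error reaches the statistical floor $N^{-1/2}$, up to powers of $\ln N$.

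*Branching squares the error.—* Cloning gives access to a second kind of measurement. Let $U_x(t)$ be the mean number of arrivals up to time $t$ from the state $x$, and let $U(t)$ be its average over $p_{\rm eq}$. By time reversal, $\rho_t(x)=1+U(t)-U_x(t)$ is the density of the recycled ensemble relative to $p_{\rm eq}$. This density can be measured at $x$ by launching clones from $x$. We show that
$$(\rho_t,A\rho_{t'})=u(t+t').\tag{8}$$
Applying the filter (5) to $\rho_t$ and evaluating this quadratic form suppresses the transient twice. The second-order accuracy is that of the classical variational principle, which is familiar in molecular kinetics [16]. Our second main result is that this procedure is optimal among all schemes.

**Theorem 2.** *Let $n\ge3$, $T>0$ and $L=\sqrt{T\ln n/\pi}$. Then*
$$|\ln\mathcal R_{\rm ad}+4L|\le C\Big[T+\ln(2+L)+L\,\frac{\ln\tau_*}{\ln n}\Big].\tag{9}$$
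*Two rounds suffice for the upper bound. The lower bound holds without the last term in the bracket.*

In particular, for fixed $T$ and $\tau_*$ and $n\to\infty$,
$$\mathcal R_{\rm ind}=e^{-2\sqrt{T\ln n/\pi}}(\ln n)^{O(1)},\qquad\mathcal R_{\rm ad}=e^{-4\sqrt{T\ln n/\pi}}(\ln n)^{O(1)}.\tag{10}$$
For the lower bound we construct two reversible processes that differ by one hidden move. The move changes everything observable within time $T$ by about $n^{-1/2}$, along every branch that a scheme may choose. It nevertheless changes $k$ by a relative amount of about $e^{-4L}$.

*Driven dynamics.—* A directed current can carry information toward the target with an almost deterministic delay. No branch then receives it in time, which gives our third main result.

**Theorem 3.** *For all $n$ and $T$, $\ \mathcal R_{\rm irr}\ge e^{-T}/33$.*

*Required simulation time.—* Suppose we want a relative error $\varepsilon$, where $1\ll\ln(1/\varepsilon)\ll\ln n$ and $\ln n\le\tau_*=n^{o(1)}$. Restoring units, the shortest sufficient times obey
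$$T_{\rm ind}\simeq\frac\pi4\,\frac{\ln^2(1/\varepsilon)}{\ln n}\,t_{\rm rel},\qquad T_{\rm ad}\simeq\frac\pi{16}\,\frac{\ln^2(1/\varepsilon)}{\ln n}\,t_{\rm rel},\qquad T_{\rm irr}\ge t_{\rm rel}\ln\frac1{33\varepsilon}.\tag{11}$$
At equilibrium, rates can therefore be inferred from trajectories much shorter than the relaxation time, but each halving of $T$ requires squaring $n$. In the worst case, adaptive sampling saves exactly a factor of four.

*Error bars.—* Let $g=g_{T/2,\nu/2}$ for any $\nu\ge\max(T,8/T)$. With a tilde denoting the Laplace transform, put
$$\beta=\sup_{\lambda>1}(\lambda-1)\tilde g(\lambda)^2,\qquad\vartheta_k=\big[k(T+1)+\tfrac12\big]\frac{\ln(2/\alpha)}n.$$
For every reversible process obeying (1) and every $n\ge1$, the estimator (6) satisfies, with probability at least $1-\alpha$,
$$|\hat k-k|\le\beta k+\|w\|_\infty\Big[2\sqrt{k(T+1)\vartheta_k}+\vartheta_k\Big].\tag{12}$$
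The values of $k$ obeying (12) form a confidence set. Computing it requires only the data and $t_{\rm rel}$, and no bound on the slowest time scale.

*Conclusion.—* We have found the exchange rate between the number and the length of trajectories in kinetic inference. The lower bounds are worst-case statements about simulating the unmodified dynamics. They do not restrict methods that bias the forces or exploit a reaction coordinate known to be good. The branching scheme has large polynomial overheads, which we have not optimized. For adaptive schemes, the exact exponent remains open when $T$ is comparable to $\ln n$ or when $\tau_*$ is a power of $n$.

## References

1. R. Bebon and A. Godec, Phys. Rev. Lett. **131**, 237101 (2023); arXiv:2301.08732.
2. A. F. Voter, Phys. Rev. B **57**, R13985 (1998).
3. M. R. Shirts and V. S. Pande, Phys. Rev. Lett. **86**, 4983 (2001).
4. G. A. Huber and S. Kim, Biophys. J. **70**, 97 (1996).
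5. D. Aristoff, R. J. Webber, and D. M. Zuckerman, arXiv:2607.19452.
6. J. Weare and A. R. Dinner, arXiv:2609.17736.
7. A. R. Fersht, Proc. Natl. Acad. Sci. USA **99**, 14122 (2002).
8. C. Le Bris, T. Lelièvre, M. Luskin, and D. Perez, Monte Carlo Methods Appl. **18**, 119 (2012).
9. A. J. DeGrave, A. T. Bogetti, and L. T. Chong, J. Chem. Phys. **154**, 114111 (2021).
10. H. J. Brown and Y. Grabovsky, arXiv:2401.15178.
11. L. Demanet and A. Townsend, arXiv:1605.09601.
12. A. Orlitsky, A. T. Suresh, and Y. Wu, Proc. Natl. Acad. Sci. USA **113**, 13283 (2016).
13. Y. Polyanskiy and Y. Wu, arXiv:1902.05616.
14. F. Pozza and G. Zanella, arXiv:2410.23174.
15. R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions*, 2nd ed. (De Gruyter, 2012), Theorems 6.2 and 7.3.
16. F. Noé and F. Nüske, Multiscale Model. Simul. **11**, 635 (2013).
17. D. Aldous and M. Brown, in *Stochastic Inequalities*, IMS Lecture Notes **22**, 1 (1992).
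18. A. M. Childs *et al.*, in *Proc. 35th ACM STOC*, 59 (2003).
19. P. Brémaud, *Point Processes and Queues* (Springer, 1981), Chap. VI.
20. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford, 2013), Sec. 2.4.

---

# Supplemental Material

## S1. Preparatory Lemmas

By (4), $\Psi$ is increasing in both arguments and homogeneous of degree one. It satisfies
$$T\le\sqrt{\nu T}\le2\sqrt{\nu T}-T\le\Psi\le\min(2\sqrt{\nu T},\,\pi\nu/2).\tag{S1}$$

### Lemma 1: Spectral representation of the flux

*A reversible process obeying (1) has a flux of the form (3). Conversely, every function (3) with finitely supported $\sigma$ and $\int\sigma(d\lambda)/(\lambda-1)<k$ is the flux of a finite reversible chain obeying (1).*

This is a renewal form of the spectral theory of stationary hitting times [17].

*Proof.* Let $\Pi f=(1,f)1$. Condition (1) says that $A^\circ=A-(I-\Pi)$ is non-negative. Put $\tilde S^\circ(z)=(1,(z+A^\circ)^{-1}1)$. The rank-one resolvent formula gives $1/\tilde S(s)=1/\tilde S^\circ(s+1)-1$. Arrivals form a renewal process, so $1+\tilde u(s)=1/[s\tilde S(s)]$. Hence
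$$s\,\tilde u(s)=1/\tilde S^\circ(s+1)-(s+1).\tag{S2}$$

We use the duality between Stieltjes and complete Bernstein functions [15]. A function equals $\int\omega(d\kappa)/(z+\kappa)$ for a probability measure $\omega$ on $[0,\infty)$ if and only if its reciprocal equals
$$z+a_0+\int_{(0,\infty)}\frac z{z+y}\,\varrho(dy),\qquad a_0\ge0,\quad\varrho\ge0,\quad\int\frac{\varrho(dy)}{1+y}<\infty.$$
Apply this to $\tilde S^\circ$, put $\lambda=1+y$, and use
$$\frac{s+1}{s+\lambda}=\frac1\lambda+\frac{\lambda-1}\lambda\,\frac s{s+\lambda}.$$
Then (S2) gives (3), with $\sigma=\frac{\lambda-1}\lambda\varrho$ and constant term $a_0+\int\sigma(d\lambda)/(\lambda-1)$. Letting $s\to0$ identifies this constant with $1/\tilde S(0)=k$.

For the converse, reverse these steps. The function $\tilde S^\circ$ is rational and $a_0>0$, so $\omega$ has finitely many atoms $\kappa_i>0$. Take states $i$ with masses $\omega(\{\kappa_i\})$ and absorption rates $\kappa_i$. Then add *resets*, meaning jumps at rate one to a fresh draw from $p_{\rm eq}$. ∎

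All our examples are built by adding resets to a killed process with $(f,A^\circ f)\ge0$, which ensures (1). Let $q=1-\tilde S^\circ(1)$ be the probability of an arrival before the first reset. With or without detailed balance, (S2) gives
$$k=q/(1-q).\tag{S3}$$
Thus $q\in[1/\tau_*,2/\tau_*]$ implies $1\le\langle\tau\rangle\le\tau_*$, and $q_1\ge q_0$ implies $k_1/k_0\ge q_1/q_0$.

Let $K_t$ count the arrivals of one trajectory started from $p_{\rm eq}$. By (3) and the renewal property,
$$U(T)=\mathbb EK_T\le k(T+1),\qquad\mathbb E\binom{K_T}j\le U(T)^j,\qquad\mathbb EK_T^2\le U(T)+2U(T)^2.\tag{S4}$$

### Lemma 2: The filter

*Let $T\le\nu$ and $b=\nu T\ge2$. Then $Z>0$, and $g=g_{T,\nu}$ satisfies*
$$\|g\|_\infty\le CTe^{\pi\nu/2-\Psi},\qquad\beta:=\sup_{\lambda>1}(\lambda-1)\tilde g(\lambda)^2\le Cb^3e^{-2\Psi}.$$

*Proof. Normalization.* Put $J(t)=\int_0^1\cos(\nu\,\mathrm{artanh}\,x-tx)\,dx$. The substitution $x=\sqrt{1-t^2/T^2}$ in (5) gives $Z=T^2J'(T)$. Integrating the $x$-derivative of $(1-x^2)\sin(\nu\,\mathrm{artanh}\,x-tx)$ over $[0,1]$ gives $tJ''+2J'=(\nu-t)J$. Thus $Y=tJ$, a multiple of a Coulomb wave function, obeys
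$$Y''=P^2Y,\qquad P(t)=\sqrt{\nu/t-1},\qquad Z=\int_0^T(\nu-t)Y(t)\,dt.$$
Moreover $Y(0)=0$ and $Y'(0)=J(0)=\pi\nu/[2\sinh(\pi\nu/2)]\ge\pi\nu e^{-\pi\nu/2}$.

So $Y$ is positive and convex on $(0,\nu]$, and $Y(1/\nu)\ge\pi e^{-\pi\nu/2}$. We have $Y'/Y>P$ near zero. This inequality persists, because at a first crossing $(Y'/Y)'=0>P'$. Since $\Psi(1/\nu,\nu)\le2$, it follows that
$$Y(t)\ge c\,e^{\Psi(t,\nu)-\pi\nu/2}\qquad(1/\nu\le t\le\nu).$$
Restrict the integral for $Z$ to $[T-\frac12\sqrt{T/\nu},\,T]$. On this interval $t\ge T/2\ge1/\nu$ and $\Psi(t,\nu)\ge\Psi-1$, and the integral of $\nu-t$ is at least $1/8$. Hence $Z\ge ce^{\Psi-\pi\nu/2}$, which proves the first bound.

*Laplace transform.* On $\mathbb C\setminus[-T,T]$, let
$$\phi(z)=\nu\arcsin(T/z)+\sqrt{z^2-T^2}-z,$$
with branches chosen so that $\phi(z)=b_0/z+O(z^{-3})$ at infinity, where $b_0=b-T^2/2$. For $0<t<T$ and $y>0$,
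$$\phi(t+i0)=\tfrac{\pi\nu}2-t-i\chi(t),\qquad\phi(iy)=-i\psi(y),\tag{S5}$$
where $\psi(y)=\nu\,\mathrm{arsinh}(T/y)-(\sqrt{y^2+T^2}-y)$.

The function $V(z)=z(e^{\phi(z)}-1)-b_0$ is analytic in the open first quadrant, continuous on its closure, and $O(1/z)$ at infinity. On the positive axis its imaginary part is $-e^{\pi\nu/2}Ze^{-t}g(t)$, which vanishes for $t>T$. For $s>0$, rotate the contour and integrate by parts:
$$-e^{\pi\nu/2}Z\,\tilde g(1+s)=\mathrm{Im}\int_0^{i\infty}V(z)e^{-sz}dz=\frac1s\,\mathrm{Im}\int_0^{i\infty}V'(z)(e^{-sz}-1)\,dz.$$

Here $V'(iy)=e^{-i\psi}(1-iy\psi')-1$. Direct differentiation and $T^2\le b$ give
$$|\psi|\le\frac by,\qquad|y\psi'|\le\frac by,\qquad|(y\psi)'|\le\frac{\nu T^3/2+T^4/4}{y^3}\le\frac{b^2}{y^3}.$$
Therefore $|V'(iy)|\le2+b/y$ for all $y$, and $|V'(iy)|\le\psi^2/2+|(y\psi)'|\le b^2/y^2$ for $y\ge b$. Using $|e^{-isy}-1|\le\sqrt{2sy}$, we obtain
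$$\sqrt s\,|\tilde g(1+s)|\le Cb^{3/2}e^{-\pi\nu/2}/Z\le Cb^{3/2}e^{-\Psi}.\qquad∎$$

### Lemma 3: A signal that is hidden on $[0,T]$

*Let $\nu\ge\max(T,1)$, $t_*=\sqrt{\nu T}$ and $\zeta>0$. There is a finite sum $H(t)=\sum_jc_je^{-y_jt}$, with $y_j>0$ and $\sum_j|c_j|(1+1/y_j)\le\frac12$, such that*

1. *$e^{-t}|H(t)|\le\eta:=C\nu^2e^{-\pi\nu/2}$ on $[0,T]$;*
2. *$H(t)\ge-\zeta$ on $[T,\infty)$;*
3. *$e^{-t}H(t)\ge a:=c(2+\Psi)^{-5}e^{-\Psi}$ on $[t_*+1,t_*+2]$.*

*Proof. A Blaschke product.* On $(0,T)$, let
$$\mu(dt)=-\frac{\chi'(t)}\pi\,dt=\frac{\nu T-t^2}{\pi t\sqrt{T^2-t^2}}\,dt,\qquad G(z,t)=\ln\Big|\frac{z+t}{z-t}\Big|.$$
We claim that $\int G(z,t)\mu(dt)=\mathrm{Re}\,\phi(z)$. For $z>T$, both sides vanish at infinity, and their derivatives agree because
$$\int_0^T\frac{dt}{(z^2-t^2)\sqrt{T^2-t^2}}=\frac\pi{2z\sqrt{z^2-T^2}}.$$
Analytic continuation extends the identity to the right half-plane off $(0,T]$. Monotone convergence as $\mathrm{Im}\,z\downarrow0$ extends it to $(0,T]$.

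Define $T=t_0>t_1>\cdots$ by $\chi(t_j)=\pi j$, so that each cell $I_j=[t_{j+1},t_j]$ has $\mu$-mass one. Since $\sum_{j\ge1}t_j\le\int t\,\mu(dt)\le\nu T/2$, the product
$$B(z)=\prod_{j\ge1}\frac{z-t_j}{z+t_j}$$
converges and satisfies $|B|\le1$ in the right half-plane. For $z>0$, the function $G(z,\cdot)$ increases up to $z$ and decreases afterwards.

If $z>T$, then $G(z,t_{j+1})\le\int_{I_j}G\,d\mu$ for each $j$. Hence $e^{-z}B(z)\ge e^{-z-\phi(z)}$. The function $z+\phi(z)$ equals $\Psi$ at $t_*$, and its derivative is $(z^2-\nu T)/(z\sqrt{z^2-T^2})\le1$. Therefore
$$e^{-z}B(z)\ge e^{-\Psi-2}\quad\text{on }[t_*+1,t_*+2].\tag{S6}$$

If $z\in I_i$, compare every other cell with its endpoint nearest to $z$. Each zero of $B$ is used once, so
$$-\ln|B(z)|\ge\mathrm{Re}\,\phi(z)-\int_{I_i}G\,d\mu.$$
Write $t=T/\cosh s$ and $z=T/\cosh s_0$. Then
$$G=\ln\coth\frac{s+s_0}2+\ln\coth\frac{|s-s_0|}2\le2\ln\Big(1+\frac2{|s-s_0|}\Big).$$
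In the variable $s$, the density of $\mu$ is at most $\nu/\pi$. By rearrangement, $\int_{I_i}G\,d\mu\le2\ln(1+4\nu/\pi)+2$. With (S5), this gives
$$e^{-z}|B(z)|\le C\nu^2e^{-\pi\nu/2}\quad\text{on }(0,T].\tag{S7}$$

*An exponential sum.* By the Paley–Wiener theorem, $H_0(z)=z^2B(z)/(1+z)^5$ is the Laplace transform of a real function $h$ supported on $[0,\infty)$. Since $|H_0(iy)|\le(1+y^2)^{-3/2}$, the function $h$ is Lipschitz on $\mathbb R$, and so $|h(y)|\le Cy$. Also $|B'(iy)|\le2\sum_{j\ge1}t_j/y^2\le\nu T/y^2$. Plancherel's theorem then gives $\|(1+y)h\|_2\le C(1+\nu T)$. Consequently,
$$\int_0^\infty|h(y)|(1+1/y)\,dy\le C(1+\nu T).$$
Divide $h$ by twice this bound, restrict it to a large compact subset of $(0,\infty)$, and move its mass upward onto a fine finite grid. The last two operations change the Laplace transform by an arbitrarily small amount, uniformly on $[0,\infty)$. The three claims follow from (S7), the positivity of $B$ on $(T,\infty)$, and (S6). ∎

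### Lemma 4: Reduction to blind schemes

Call a scheme *blind* if it can copy states but sees only arrival times.

*Suppose two admissible processes have $k_1/k_0\ge1+\Delta$ with $0<\Delta\le1$. Suppose that, for every blind scheme of the type considered, the two laws of the data are within total variation distance $1/2$. Then the corresponding minimax error is at least $\Delta/12$.*

By Pinsker's inequality, relative entropy at most $1/2$ suffices. Hiding states by random names is a standard device in oracle lower bounds; see, e.g., [18].

*Proof.* The events $|\hat k/k_i-1|<\Delta/3$, $i=0,1$, are disjoint. Every blind scheme therefore has error at least $\Delta/3$, with probability at least $1/4$, for one of the two processes.

Now fix a scheme with $r$ rounds that sees the states. Embed the state spaces measurably in $\mathbb R/\mathbb Z$. Add an independent label $j\in\{1,\dots,M\}$, which is refreshed uniformly at rate $M$. Represent the state $(j,x)$ as $(j,x+s_j)$, where $s_1,\dots,s_M$ are fixed keys. This yields processes on $\mathbb N\times\mathbb R/\mathbb Z$ with the same rates $k_i$. Detailed balance is preserved, and (1) is preserved by tensorization.

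Choose the keys independently and uniformly. At most $2nr$ new states are displayed, and as $M\to\infty$ their labels are distinct with probability tending to one. A state with a new label has a uniform second coordinate, independent of everything else. A blind scheme can therefore simulate the display, up to vanishing total variation distance. The worst case over keys is at least the average, which proves the claim. ∎

## S2. Proof of Theorem 1 and of the error bars

### Upper bound

If $\nu T<8$, then $\Psi\le C$ and $\hat k=0$ suffices. Otherwise use (6). By (3),
$$\mathbb E\hat k=\int_0^Tw\,u\,dt=k+\int\tilde g^2\,d\sigma\in[k,(1+\beta)k].\tag{S8}$$
Lemma 2 at $(T/2,\nu/2)$ and the homogeneity of $\Psi$ give $\beta\le C\Psi^6e^{-\Psi}$ and $\|w\|_\infty\le CT^3\sqrt N\,e^{-\Psi}$. By (S4),
$$\frac{\mathrm{Var}\,\hat k}{k^2}\le\|w\|_\infty^2\,\frac{(T+1)\tau_*+2(T+1)^2}n\le\|w\|_\infty^2\,\frac{2T(T+1)}N.$$
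Since $T\le\Psi$, we obtain $\mathcal R_{\rm ind}\le C(2+\Psi)^6e^{-\Psi}$.

### Lower bound

Apply Lemma 3 with $\nu'=\nu+C_0\ln(2+\nu)$ in place of $\nu$, where $C_0$ is a large constant, and with $\zeta\le a/2$. Put $k_0=1/\tau_*$, $\lambda_j=1+y_j$, and
$$\Delta=\int_T^\infty e^{-t}H(t)\,dt\in[a/2,1/2].$$
With $c_j^\pm$ the positive and negative parts of $c_j$, define
$$u_0(t)=k_0\Big[1+\sum_j\frac{c_j^+}{\lambda_j}e^{-\lambda_jt}\Big],\qquad u_1(t)=k_0\Big[1+\Delta+\sum_j\frac{c_j^-}{\lambda_j}e^{-\lambda_jt}\Big].$$
By Lemma 1, these are the fluxes of admissible reversible chains, and $k_1/k_0=1+\Delta$. We have $k_0\le u_0\le\frac32k_0$ and $u_1\le2k_0$. On $[0,T]$,
$$|u_1(t)-u_0(t)|=k_0\Big|\int_T^te^{-s}H(s)\,ds\Big|\le k_0T\eta.$$

Let $\wp_i$ be the two first-passage densities. The identity
$$\tilde\wp_1-\tilde\wp_0=(\tilde u_1-\tilde u_0)(1-\tilde\wp_0)(1-\tilde\wp_1)$$
gives $|\wp_1-\wp_0|\le4k_0T\eta$ on $[0,T]$. Since $k_0T\le1/4$, we have $\mathbb P_0(\tau\le T)\le3/8$. Hence $\wp_0=u_0-u_0*\wp_0\ge7k_0/16$ on $[0,T]$.

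The $\chi^2$ divergence between the two laws of $\min(\tau,T)$ is thus at most $Ck_0T^3\eta^2$, and so is their relative entropy. One recycled trajectory can be generated from $K_T+1$ such censored variables. This number is a stopping time with mean at most two. The chain rule bounds the relative entropy of all arrival data by
$$CNT^2\eta^2\le C\nu'^6(2+\nu)^{-\pi C_0}\le\tfrac12.$$
Lemma 4 gives $\mathcal R_{\rm ind}\ge a/24$.

Finally, $\Psi(T,\nu')\le(\nu'/\nu)\Psi\le\Psi+C\ln(2+\Psi)$, because $\ln(2+x)/x$ is decreasing and $\nu\ge2\Psi/\pi$. This proves (7). ∎

### Proof of Eq. (12)

Let $X=\sum_jw(t_j)$ for one trajectory, and put $W=\|w\|_\infty$, $U=U(T)$ and $x=|\theta|W$. Then $|X|\le WK_T$. By (S4) and $e^x-1\le x/(1-x/2)$,
$$\ln\mathbb Ee^{\theta(X-\mathbb EX)}\le\mathbb E\big[e^{xK_T}-1-xK_T\big]\le\frac{x^2U(U+\frac12)}{1-x(U+\frac12)}$$
whenever the denominator is positive.

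A cumulant bound $v\theta^2/[2(1-d|\theta|)]$ implies that the mean of $n$ copies deviates by more than $\sqrt{2vz/n}+dz/n$ with probability at most $2e^{-z}$ [20]. Here $v=2W^2U(U+\frac12)$ and $d=W(U+\frac12)$. Take $z=\ln(2/\alpha)$, use $U\le k(T+1)$, and add the bias (S8). ∎

## S3. Proof of Theorem 2

Write $\ell=\ln n$, and let $\mathcal E$ denote the bracket in (9).

### The energy identity

Conditioning on the first arrival gives
$$\rho_t=e^{-tA}1+\int_0^tu(s)\,e^{-(t-s)A}1\,ds,\qquad\tilde\rho(s)=\frac{(s+A)^{-1}1}{s\tilde S(s)}.$$
Therefore
$$(\tilde\rho(s),A\tilde\rho(s'))=\frac{s\tilde S(s)-s'\tilde S(s')}{(s-s')\,s\tilde S(s)\,s'\tilde S(s')}=\frac{\tilde u(s')-\tilde u(s)}{s-s'}.$$
The right side is the double Laplace transform of $u(t+t')$. In the spectral representation of $A$ all integrands are non-negative, so Tonelli's theorem applies. This proves (8) for almost all $(t,t')$, which is all we need.

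Let $g$ be a filter from Lemma 2, and put $f=\int g(t)\rho_t\,dt$. Then $f$ has finite energy, and
$$(1,f)=1,\qquad(f,Af)=k+\int\tilde g^2\,d\sigma\le(1+\beta)k.\tag{S9}$$

### Upper bound

*Parameters.* The estimate $\hat k=0$ has error one. We may therefore assume $L\ge C_1\mathcal E$ for a large constant $C_1$. Then $L$ is large, while $T/L$, $L/\ell=T/(\pi L)$ and $\ln\tau_*/\ell$ are small. Set
$$\varepsilon=e^{-4L},\qquad\delta=\varepsilon\min(1,T),\qquad\pi\nu=\ell-14\ln(\tau_*\ell/\varepsilon),\qquad g=g_{T-\delta,\nu}.$$
We have $\pi\nu\ge\ell/2$, so Lemma 2 applies. By (S1),
$$\Psi(T-\delta,\nu)\ge2L(1-\varepsilon)\frac{\pi\nu}\ell-T\ge2L-C\mathcal E.$$
The last step uses $L^2/\ell=T/\pi$ and $L\ln\ell/\ell\le\ln(2+L)$. Hence $\beta\le e^{-4L+C\mathcal E}\le1$.

*Truncation.* Let $\bar f$ be $f$ clipped to $[-1/\varepsilon,1/\varepsilon]$, and let $A_\delta=(I-e^{-\delta A})/\delta\le A$. For a trajectory $x_t$ started from $p_{\rm eq}$, detailed balance gives
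$$(f,A_\delta f)=\frac1{2\delta}\,\mathbb E\big[(f(x_0)-f(x_\delta))^2;\tau>\delta\big]+\frac1\delta\,\mathbb E\big[f(x_0)^2;\tau\le\delta\big].$$
Clipping cannot increase either term. So $\mathcal D:=(\bar f,A_\delta\bar f)$ satisfies $\mathcal D\le(1+\beta)k$.

By (1) and (S9), $\|f\|^2\le3$, and hence $(1,\bar f)\ge1-3\varepsilon$. Also $A_\delta^{-1}\le A^{-1}+\delta$, so Cauchy–Schwarz gives $(1,\bar f)^2\le(\langle\tau\rangle+\delta)\mathcal D$. Altogether,
$$1-7\varepsilon\le\mathcal D/k\le1+\beta.\tag{S10}$$

*The scheme.* The number $\mathcal D$ is the mean of
$$X=\delta^{-1}\bar f(x_0)\big[\bar f(x_0)-\bar f(x_\delta)\mathbf 1_{\tau>\delta}\big].$$
In the first round, run $n_1$ fresh trajectories for a time $\delta$. In the second round, for each of them, run three groups of $n_2$ trajectories for a time $T-\delta$. The groups start from $x_0$, from $x_\delta$, and from fresh draws, respectively.

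Since $f(x)=1+\int g(t)[U(t)-U_x(t)]\,dt$, the group averages of $\int g(t)K_t\,dt$ give unbiased estimates of $f(x_0)$ and $f(x_\delta)$. Clip these estimates, substitute them into $X$, and let $\hat k$ be the average of the $n_1$ results.

From any initial state, $K_T$ is stochastically at most one plus the count from $p_{\rm eq}$. By (S4) and Lemma 2, each estimate of $f$ thus has root-mean-square error at most $C(T+2)^3e^{\pi\nu/2}/\sqrt{n_2}$. We have $|X|\le2/(\delta\varepsilon^2)$, and $X$ is $3/(\delta\varepsilon)$-Lipschitz in each value of $f$. Therefore
$$\frac{\mathbb E|\hat k-\mathcal D|}k\le\frac{2\tau_*}{\delta\varepsilon^2\sqrt{n_1}}+\frac{C\tau_*(T+2)^3e^{\pi\nu/2}}{\delta\varepsilon\sqrt{n_2}}.$$
The right side is at most $C\varepsilon$ if
$$n_1=\Big\lceil\frac{\tau_*^2}{\delta^2\varepsilon^6}\Big\rceil,\qquad n_2=\Big\lceil\frac{\tau_*^2(T+2)^6e^{\pi\nu}}{\delta^2\varepsilon^4}\Big\rceil.$$
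Since $1/\delta\le\ell/\varepsilon$ and $T+2\le\ell$, the scheme uses $3n_1n_2\le e^{\pi\nu}(\tau_*\ell/\varepsilon)^{14}=n$ processors. With (S10), this gives $\mathcal R_{\rm ad}\le\beta+C\varepsilon\le e^{-4L+C\mathcal E}$.

### Lower bound

*The two processes.* Take $H$ from Lemma 3, with
$$\nu=\ell/\pi+2T+C_0\ln(2+\ell)$$
and $C_0$ large. Let $d$ be the number of terms in $H$. Choose $\mathbf v,\mathbf w\in\mathbb R^d$ with $v_jw_j=c_j$ and $|v_j|=|w_j|$, so that $|\mathbf v|,|\mathbf w|\le1$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$.

The state space consists of a bulk state and a copy of $\mathbb R^d$. The bulk state has mass $1-1/\tau_*$ and absorption rate $1/(\tau_*-2)$. The copy of $\mathbb R^d$ carries the measure $\gamma/\tau_*$. There, process 0 follows
$$dx_j=-y_jx_j\,dt+\sqrt{2y_j}\,dW_j$$
and is absorbed at rate $\kappa(\mathbf v\cdot\mathbf x)$, where
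$$\kappa(\xi)=\kappa_0(2+\tanh\xi),\qquad\kappa_0=1/(t_*+2).$$
Process 1 additionally proposes, at rate one, a move to $\mathbf x\pm\mathbf w$ with a random sign. It accepts the move by the Metropolis rule for $\gamma$. Finally, add resets to both processes.

Both processes are reversible. In (S3) we have $q_i=(1+q_i')/\tau_*$, where $q_i'$ is the probability of absorption before a reset when starting from $\gamma$. So both are admissible, and for $q_1'\ge q_0'$,
$$k_1/k_0\ge1+(q_1'-q_0')/2.\tag{S11}$$

*The rates differ.* Work in $L^2(\gamma)$. Let $-A_0^\circ$ generate process 0 without resets, and let $-E$ generate the Metropolis moves, so that $0\le E\le2$. Put $M=I+A_0^\circ\ge I$ and $F=M^{-1}1$. Apply $x/(1+x)\ge x/3$, valid on $[0,2]$, to the operator $M^{-1/2}EM^{-1/2}$. This gives
$$q_1'-q_0'=\big(1,[M^{-1}-(M+E)^{-1}]1\big)\ge\tfrac13(F,EF)=\tfrac16\int[F(\mathbf x)-F(\mathbf x+\mathbf w)]^2\,\gamma_{\mathbf w}(\mathbf x)\,d\mathbf x.\tag{S12}$$
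Here $\gamma_{\mathbf w}(\mathbf x)=\min\{\gamma(\mathbf x),\gamma(\mathbf x+\mathbf w)\}$ has total mass between $0.6$ and $1$.

Let $\xi_s=\mathbf v\cdot\mathbf x_s$ along the unkilled diffusion. Shifting the initial point by $\theta\mathbf w$ changes it to $\xi_s^\theta=\xi_s+\theta H(s)$. Differentiating the Feynman–Kac formula for $F$ gives
$$-\partial_\theta F(\mathbf x+\theta\mathbf w)=\int_0^\infty e^{-s}H(s)\;\mathbb E_{\mathbf x}\Big[\kappa'(\xi_s^\theta)\int_s^\infty e^{-(t-s)-\int_0^t\kappa(\xi_r^\theta)\,dr}\,dt\Big]\,ds.$$
The expectation always lies in $[0,\kappa_0]$. For $s\le t_*+2$ and $\theta\in[0,1]$, it is at least $c\kappa_0\,\mathbb P_{\mathbf x}(|\xi_s|\le2)$. By stationarity and Chebyshev's inequality, $\mathbb P_\gamma(|\xi_s|>2)\le1/4$. Hence the integral of $\mathbb P_{\mathbf x}(|\xi_s|\le2)$ against $\gamma_{\mathbf w}$ is at least $0.35$. Lemma 3 now yields
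$$\int[F(\mathbf x)-F(\mathbf x+\mathbf w)]\,\gamma_{\mathbf w}(\mathbf x)\,d\mathbf x\ge\kappa_0(ca-T\eta-\zeta).$$

Since $T\le\nu/2$, we have $\Psi\le(\pi/4+1/2)\nu<1.3\nu$. Thus $T\eta/a\le C\nu^8e^{-\nu/4}$, which is as small as we wish when $C_0$ is large. Choose $\zeta$ small as well. Then Cauchy–Schwarz, (S11) and (S12) give
$$k_1/k_0\ge1+\Delta,\qquad\Delta=c(2+\Psi)^{-12}e^{-2\Psi}.\tag{S13}$$

*No blind scheme detects the difference.* Let each processor in $\mathbb R^d$ carry a pair $(\mathbf x,\mathbf x')$. The two components are driven by the same Brownian motions, and only $\mathbf x'$ makes Metropolis moves. Every fresh draw, reset or recycling makes the components equal. Cloning copies the pair.

Under $\mathbb P_0$, let absorption occur at rate $\kappa(\mathbf v\cdot\mathbf x)$. Under $\mathbb P_1$, let it occur at rate $\kappa(\mathbf v\cdot\mathbf x')$. Under $\mathbb P_i$, a blind scheme then receives exactly the data of process $i$.

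The two measures differ only in the absorption intensity. By the likelihood formula for point processes [19], intensities $r_0,r_1$ contribute relative entropy at the rate $r_0\ln(r_0/r_1)-r_0+r_1\le(r_0-r_1)^2/r_1$. Hence
$$D(\mathbb P_0\|\mathbb P_1)\le\mathbb E_0\sum_{\text{processors}}\int_0^T[\mathbf v\cdot(\mathbf x_t'-\mathbf x_t)]^2\,dt,$$
where time spent in the bulk state contributes zero.

A move accepted a time $s$ earlier on the ancestral line contributes $\pm H(s)$ to $\mathbf v\cdot(\mathbf x'-\mathbf x)$. Ancestral lines have length at most $T$. Therefore
$$|\mathbf v\cdot(\mathbf x'-\mathbf x)|\le e^T\eta R,$$
where $R$ counts the proposals on the line.

Under $\mathbb P_0$, the proposals influence neither the arrivals nor the decisions of the scheme. They are therefore independent of the family tree, however adaptively it was grown, and $\mathbb E_0R^2\le T+T^2$. For large $C_0$ we obtain
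$$D(\mathbb P_0\|\mathbb P_1)\le nT(T+T^2)e^{2T}\eta^2\le C\nu^7e^{-4T}(2+\ell)^{-\pi C_0}\le\tfrac12.$$
Lemma 4 gives $\mathcal R_{\rm ad}\ge\Delta/12$.

It remains to note that
$$\Psi\le2\sqrt{\nu T}\le2L+CT+CL\,\frac{\ln(2+\ell)}\ell\le2L+C[T+\ln(2+L)].$$
If $L\le\ell$, the last step uses the monotonicity of $\ln(2+x)/x$. Otherwise it uses $L\le T$. Inserting this into (S13) completes the proof. ∎

## S4. Proof of Theorem 3

Let $d$ be large, and put $\Lambda=d/(T+1)$. For $D\in\{d,2d\}$, take levels $1,\dots,D$ of mass $p$ each, and an inert bulk state with the remaining mass. Level $j$ jumps to level $j-1$ at rate $\Lambda$, and level $0$ is the target. Add resets.

Letting the target feed level $D$ closes a cycle with constant current, so these masses are the conditioned steady state. Also $(f,A^\circ f)=p\Lambda\sum_jf_j(f_j-f_{j-1})\ge0$, where $f_0=0$. Hence (1) holds.

With $r=\Lambda/(1+\Lambda)$, the probability in (S3) is
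$$q_D=p\sum_{j=1}^Dr^j=p\Lambda(1-r^D),\qquad e^{-T-1}\le r^d\le\frac1{T+2}.$$
In particular, $q_d\ge pd/(T+2)$. Since $\tau_*>2(T+2)$, we can choose $p<1/(2d)$ so that $q_d=1/\tau_*$. Then $q_{2d}=(1+r^d)/\tau_*$. Both processes are admissible, and their rates differ by a factor of at least $1+e^{-T-1}$.

Run any blind scheme on the process with $D=d$. Independently mark each draw of the bulk state as either bulk or one of the levels $d+1,\dots,2d$, with the conditional probabilities of the second process. Attach independent Poisson clocks of rate $\Lambda$ to the trajectory pieces that descend from these draws, up to their next reset.

This couples the two experiments. Their data agree unless some ancestral line collects more than $d$ rings of these clocks. The clocks are independent of the family tree, whose total length is at most $nT$ and whose depth is at most $T$. The expected number of rings preceded on their line by at least $d$ others is therefore at most
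$$nT\Lambda\;\mathbb P\Big[\mathrm{Poisson}\Big(\frac{dT}{T+1}\Big)\ge d\Big].$$
This tends to zero as $d\to\infty$. Lemma 4 gives $\mathcal R_{\rm irr}\ge e^{-T-1}/12\ge e^{-T}/33$. ∎
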